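\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\usepackage{natbib}
\usepackage{hyperref}
\usepackage{sectsty}
\allsectionsfont{\bfseries\sffamily}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newenvironment{proof}{\par\noindent{\bf Proof.}}{\hfill$\Box$\par\medskip}

\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\vif}{VIF}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\Ab}{\overline{A}}
\newcommand{\Xb}{\overline{X}}
\newcommand{\Xt}{\widetilde{X}}

\begin{document}

\begin{center}
\textsf{\textbf{\Large Residualizing Can Create Collinearity:\\[.15cm]
The Exact Worst-Case Growth Rate for Regression with Residuals}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Regression with residuals estimates the effects of time-varying treatments by
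replacing each covariate with its residual given the past. Every treatment is
uncorrelated with the later residuals, yet the treatment history can be almost
perfectly collinear with the residuals taken together. How severe can this be when
the original data show little collinearity? Suppose that there are $T$ time points,
that the residuals come from linear least squares, and that no canonical correlation
between the treatment and covariate histories exceeds $r\in(0,1)$. We prove that the
worst-case variance inflation factor after residualizing is $R(r)^T$, up to factors
depending only on $r$, where $R(r)$ is an explicit ratio of theta functions. It exceeds
one for every $r$, and $R(0.9)\approx1.75$. The rate is attained by a Gaussian design
in which the treatments are i.i.d.\ and so are the covariates. For weak correlation
there is a sharp transition at $r\log T=\pi^2/2$. Other methods do not avoid the loss.
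For Gaussian designs with linear, Poisson, probit or Cox outcomes and bounded effect
sizes, every test needs order $R(r)^T$ subjects in the worst case to tell a treatment
effect from no effect, and the asymptotic variance of regression with residuals is at
most of this order.
\end{abstract}

\section{Introduction}

When treatments and covariates influence each other over time, a regression of the
outcome on both does not estimate the causal effect \citep{robins1986}. Regression
with residuals repairs this: each covariate is replaced by its residual given the
past, and the regression is then run as usual \citep{almirall2010}.
\citet{bates2022} extend the method to log-linear, probit and Cox models. They explain
the failure of naive regression by \emph{phantoms}, which are latent causes of the
covariates and the outcome that do not act on treatment directly, and they describe
the repair as an adjustment for collinearity. For a fixed number of time points, their
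estimators converge at rate $n^{-1/2}$.

This leaves open the constant in front of $n^{-1/2}$. In ordinary regression the
constant is governed by collinearity, and one might hope that data with little
collinearity also give precise causal estimates. We determine how far this is true.

\subsection{A motivating example}
\label{sec:example}

Consider a biomarker $X_t$ that doubles at each visit unless it is treated, and a dose
$A_t$ that is chosen to offset the growth and is then randomly perturbed:
\[
X_1=\epsilon_1,\qquad A_t=-2X_t+\zeta_t,\qquad X_{t+1}=2X_t+A_t+\epsilon_{t+1}.
\]
The $\epsilon_t$ and $\zeta_t$ are independent standard normal variables. With
$\zeta_0=0$ we have $X_t=\epsilon_t+\zeta_{t-1}$ and
$A_t=\zeta_t-2\zeta_{t-1}-2\epsilon_t$, so the observed series are well behaved. A
combination $\sum_t v_tA_t$ with $\|v\|=1$ has variance at most $13$, and it retains
variance at least $1/2$ after regression on all the covariates. The variance inflation
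factor of naive regression is therefore at most $26$, for any number $T$ of visits.

The residual of $X_t$ given the past is $\epsilon_t$, and a telescoping sum gives
\begin{equation}
\label{eq:telescope}
\sum_{t=1}^T2^{-t}A_t=-2\sum_{t=1}^T2^{-t}\epsilon_t+2^{-T}\zeta_T .
\end{equation}
After residualizing, the inflation factor is at least $4^T$. The identity also has a
causal reading. An outcome driven by the left side responds to treatment. An outcome
driven by the first term on the right depends only on a phantom. The two indices
differ by $2^{-T}\zeta_T$, so it takes a very large study to tell them apart.

Here the feedback is strong. We will see that exponential growth remains possible
however weak the correlation between treatments and covariates is, and we will find
its largest possible rate.

\subsection{Related work}

In linear structural equation models, total effects can be computed from Cholesky
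factors \citep{nandy2017}, and sequential least squares is efficient among estimators
based on the sample covariance \citep{guo2022}. These results do not say how large the
efficient variance can be for a given amount of collinearity. The closest work on the
number of time points is that of \citet[Theorem~3]{lewis2020}, whose error bound for
g-estimation is polynomial or exponential in $T$ according to the size of a sum of
conditional covariances between treatments. That is an upper bound for one estimator.
Exponential lower bounds are known for off-policy evaluation with well-conditioned
linear features \citep{wang2021} or hidden states \citep{jajoo2026}, and for learning
linear systems \citep{tsiamis2021}. They concern other models, and to our knowledge no
earlier result gives the rate of growth as a function of the correlation between
treatments and covariates.

In numerical analysis, a small perturbation of a matrix is known to be amplified in
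its Cholesky factor by the logarithm of the dimension
\citep{drmac1994,edelman1995}. The reason is that triangular truncation has norm about
$\pi^{-1}\log T$ \citep{angelos1992}. Our weak-correlation result contains the same
constant, and follows its effect beyond the perturbative range to the point where a
principal submatrix of the factor becomes nearly singular.

Our proofs borrow from two other areas. In robust control, limits on time-invariant
feedback are found by mapping the permitted range of the sensitivity function
conformally to a disc \citep{tannenbaum1980,khargonekar1985}. The ellipse that appears
below is the range permitted by the robust performance criterion with equal constant
weights \citep{doyle1992}, and our extremal example uses this idea. Our upper bound
must also cover designs that vary over time. For this we combine the numerical range
inequality of \citet{crouzeix2017} with the method of bounding an inverse through an
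interpolating analytic function \citep{nikolski2006}.

\subsection{Our contribution}

For least-squares residuals, we determine the worst-case variance inflation up to
factors that do not depend on $T$ (Proposition~\ref{prop:main}). The upper bound uses
only second moments and allows covariates of any dimension. The lower bound uses
Gaussian doses and one Gaussian covariate per time point. We also find the exact
limit and the threshold for blow-up when the correlation is of order $1/\log T$
(Proposition~\ref{prop:weak}).

Section~\ref{sec:setting} sets up the problem, and Section~\ref{sec:results} gives these
results. Section~\ref{sec:estimation} shows that, over Gaussian designs, the same rate
limits every estimator in each of the four outcome models of \citet{bates2022}, and that
their estimator attains it. Proofs not given in the text are in
Appendix~\ref{app:proofs}.

\section{What does residualizing cost?}
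\label{sec:setting}

\subsection{Notation}

A subject's data, in time order, are $X_1,A_1,\dots,X_T,A_T,Y$, where $X_t$ is a vector
of covariates and $A_t$ is a scalar treatment. Write $\Xb$ and $\Ab$ for the two full
histories. We call their joint law the \emph{design}, and assume that it has mean zero
and a nonsingular covariance matrix $\Sigma$. Let $\Xt_t$ be the residual from the
population least-squares regression of $X_t$ on all earlier covariates and treatments,
and let $\Xt=(\Xt_1,\dots,\Xt_T)$. These are the residuals of \citet{bates2022} whenever
the conditional means of the covariates are linear, as in any Gaussian design. The
symbol $\|\cdot\|$ denotes the Euclidean norm or the operator norm.

For a vector $Z$ of adjustment variables, the \emph{variance inflation factor} is
\[
\vif(Z)=\max_{v\ne0}\frac{\var(v^\top\Ab)}{\min_\lambda\var(v^\top\Ab-\lambda^\top Z)}
=\frac1{1-\rho(Z)^2},\]
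where $\rho(Z)$ is the largest canonical correlation between $\Ab$ and $Z$. In a
homoscedastic linear regression on $(\Ab,Z)$, this is the largest factor by which
correlation with $Z$ multiplies the variance of a contrast of the treatment
coefficients. Naive regression uses $Z=\Xb$, and regression with residuals uses
$Z=\Xt$. Our object of study is
\[
V_T(r)=\sup\big\{\vif(\Xt):\ \rho(\Xb)\le r\big\},\qquad 0<r<1,
\]
where the supremum is over all designs with $T$ time points. Throughout, we set
\[
\nu=\frac1{1-r^2},\qquad \xi=\artanh r,\qquad\text{so that}\quad \sqrt\nu=\cosh\xi .
\]
The constraint says that naive regression has inflation factor at most $\nu$.

\subsection{A question about Cholesky factors}
\label{sec:chol}

List the variables in time order and write $\Sigma=LL^\top$, with $L$ lower triangular
and positive on the diagonal. The vector of variables equals $Le$, where the
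innovations $e$ are uncorrelated with unit variance. Subscripts $X$ and $A$ select the
covariate and treatment coordinates. The residuals $\Xt$ span the same space as $e_X$,
and $\Ab=L_{AX}e_X+L_{AA}e_A$. Hence
\begin{equation}
\label{eq:chol}
\vif(\Xt)=\max_{v\ne0}\frac{\var(v^\top\Ab)}{\|L_{AA}^\top v\|^2}
=1+\max_{v\ne0}\frac{\|L_{AX}^\top v\|^2}{\|L_{AA}^\top v\|^2}.
\end{equation}

Multiplying $\Ab$ and $\Xb$ separately by invertible lower triangular matrices preserves
the span of each history and of each initial segment of the data. It therefore
preserves $\rho(\Xb)$ and $\vif(\Xt)$. In this way any design can be \emph{whitened}, so
that $\cov(\Ab)$ and $\cov(\Xb)$ are identity matrices. For a whitened design,
\begin{equation}
\label{eq:white}
\vif(\Xt)=\|L_{AA}^{-1}\|^2,\qquad \vif(\Xb)=\|(\Sigma^{-1})_{AA}\|,
\end{equation}
where $L_{AA}^{-1}$ is the inverse of the $T\times T$ submatrix $L_{AA}$.

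A first bound is immediate. In a whitened design with $\rho(\Xb)\le r$, the singular
values of $L_{AA}$ are at most one. Its squared diagonal entries are the residual
variances of the treatments given the past, which are at least $1/\nu$. Taking
determinants gives $V_T(r)\le\nu^T$. The true rate turns out to be smaller.

\subsection{The growth factor}

Define
\begin{equation}
\label{eq:R}
R(r)=\left(\frac{\sum_{j\in\mathbb Z}q^{j^2}}{\sum_{j\in\mathbb Z}q^{(j+1/2)^2}}\right)^{4},
\qquad q=\frac{1-r}{1+r}=e^{-2\xi}.
\end{equation}
This is the reciprocal of the modular lambda function at nome $q$. By Poisson
summation, the ratio in parentheses also equals
$\sum_j\tilde q^{\,j^2}/\sum_j(-1)^j\tilde q^{\,j^2}$ with
$\tilde q=e^{-\pi^2/(2\xi)}$. The two expressions show that $R(r)>1$ and that
\begin{equation}
\label{eq:Rlimits}
\log R(r)\sim16\,e^{-\pi^2/(2r)}\quad\text{as }r\to0,
\qquad R(r)\sim\nu/4\quad\text{as }r\to1 .
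\end{equation}
Table~\ref{tab:R} lists some values.

\begin{table}[h]
\centering
\begin{tabular}{l|ccccc}
Canonical correlation $r$ & 0.5 & 0.7 & 0.8 & 0.9 & 0.95\\ \hline
Naive inflation factor $\nu$ & 1.33 & 1.96 & 2.78 & 5.26 & 10.26\\
Growth per time point $R(r)$ & 1.002 & 1.056 & 1.196 & 1.753 & 2.969
\end{tabular}
\caption{\em The growth factor in \eqref{eq:R}.}
\label{tab:R}
\end{table}

\section{The variance inflation of regression with residuals}
\label{sec:results}

\subsection{Warm-up: any positive correlation is enough}

Our examples are moving averages. Let $\D$ be the open unit disc. Call a $2\times2$
matrix function $G(w)=\sum_{j\ge0}G_jw^j$ \emph{admissible} if it is analytic in $\D$,
its coefficients are real, $G_0$ is lower triangular with positive diagonal, and
\begin{equation}
\label{eq:admissible}
\|G(w)\|^2\le e^\xi\quad\text{and}\quad\|G(w)^{-1}\|^2\le e^\xi
\qquad\text{for all }w\in\D .
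\end{equation}
With independent standard normal $\epsilon_t$ and $\zeta_t$, it defines the design
\begin{equation}
\label{eq:ma}
\begin{pmatrix}X_t\\A_t\end{pmatrix}
=\sum_{j=0}^{t-1}G_j\begin{pmatrix}\epsilon_{t-j}\\\zeta_{t-j}\end{pmatrix},
\qquad t=1,\dots,T.
\end{equation}

\begin{lemma}[Moving-average designs]
\label{lem:ma}
Let $G$ be admissible, and let $\ell$ be its lower right entry. Then the design
\eqref{eq:ma} satisfies $e^{-\xi}I\preceq\Sigma\preceq e^\xi I$ and $\rho(\Xb)\le r$.
Moreover, for $0<w<1$ and $v=(w,w^2,\dots,w^T)^\top$,
\begin{equation}
\label{eq:tail}
\|L_{AA}^\top v-\ell(w)v\|^2\le\frac{\sup_\D|\ell|^2}{w^{-2T}-1}\,\|v\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
For a bounded analytic function $f=\sum_jf_jw^j$, with scalar or matrix values, let
$\mathcal T(f)$ be the lower triangular Toeplitz matrix $(f_{t-s})_{1\le s\le t\le T}$.
It is a corner of the operator $M_f$ of convolution with $(f_j)$ on square-summable
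sequences indexed by $t\ge1$. By Parseval's identity,
$\|\mathcal T(f)\|\le\|M_f\|\le\sup_\D\|f\|$. Also
$\mathcal T(fg)=\mathcal T(f)\mathcal T(g)$.

The condition on $G_0$ makes $\mathcal T(G)$ the Cholesky factor $L$. Its inverse is
$\mathcal T(G^{-1})$, so \eqref{eq:admissible} gives the bounds on $\Sigma$. Take
vectors $x$ and $a$ supported on the covariate and treatment coordinates, with
$x^\top\Sigma x=a^\top\Sigma a=1$, and put $c=x^\top\Sigma a$. Since
$\|x+a\|=\|x-a\|$, comparing the quadratic form at these two vectors gives
$(1+c)/(1-c)\le e^{2\xi}$. Thus $c\le r$.

Finally, $L_{AA}=\mathcal T(\ell)$, and the infinite sequence $(w^t)_{t\ge1}$ is an
eigenvector of $M_\ell^\top$ with eigenvalue $\ell(w)$. Split this sequence into $v$ and
the tail $v'$ supported on $t>T$. Then $\ell(w)v-L_{AA}^\top v$ consists of the first
$T$ coordinates of $M_\ell^\top v'$, and $\|v'\|^2=\|v\|^2/(w^{-2T}-1)$.
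\end{proof}

A zero of $\ell$ in $(0,1)$ therefore forces exponential variance inflation. To produce
one, take a rotation through an analytic angle:
\begin{equation}
\label{eq:rotation}
G(w)=\begin{pmatrix}\cos h(w)&\sin h(w)\\-\sin h(w)&\cos h(w)\end{pmatrix},
\qquad h(w)=\frac{2\xi}{\pi}\artanh w .
\end{equation}
This matrix is normal, with eigenvalues $e^{\pm ih(w)}$. Since $|\operatorname{Im}h|<\xi/2$
on $\D$ and $G(0)=I$, it is admissible. The real part of $h$ is unbounded, and
$\ell=\cos h$ vanishes at $w_0=\tanh\{\pi^2/(4\xi)\}$. Lemma~\ref{lem:ma} and
\eqref{eq:chol} give
\[
V_T(r)\ge e^{-2\xi}\big(w_0^{-2T}-1\big),
\]
which grows exponentially for every $r>0$.

\subsection{The exact growth rate}

The rotation is not the worst design. Our main result closes the gap between this
example and the bound $\nu^T$.

\begin{proposition}[Worst-case variance inflation]
\label{prop:main}
For all $T\ge1$ and $0<r<1$,
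\[
\frac{r^2}{4}\,R(r)^T\ \le\ V_T(r)\ \le\ \frac{400}{r^4}\,R(r)^T .
\]
Moreover, the lower bound holds for a jointly Gaussian design with scalar covariates in
which $A_1,\dots,A_T$ are independent $\mathcal N(0,1)$ variables, and so are
$X_1,\dots,X_T$.
\end{proposition}

For example, take $r=0.9$ and $T=30$. Neither series is autocorrelated, and naive
regression has an inflation factor below $5.3$. After residualizing, the factor exceeds
four million. In the other direction, if $r=0.5$ then the upper bound takes more than
$300$ time points to double, whatever the number of covariates and however the dynamics
change over time.

\paragraph{Why do theta functions appear?}
The proof studies the matrix $S=L_{AA}(L^{-1})_{AA}$ of a whitened design. The time
ordering makes $S$ triangular with unit diagonal. The bound on collinearity confines
$x^*Sx$, for all complex unit vectors $x$, to the ellipse $|z|+|1-z|\le\sqrt\nu$. So the
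eigenvalues of $S$ sit at one focus, and we are asking about its resolvent at the other.
The answer is determined by the hyperbolic distance between the two foci, and the
conformal map of an ellipse is given by elliptic functions.

\subsection{Weak correlation}

How small must $r$ be for residualizing to cost only a bounded factor? By
\eqref{eq:Rlimits}, the relevant scale is $1/\log T$. On this scale we can find the
limit exactly.

\begin{proposition}[Threshold for weak correlation]
\label{prop:weak}
Let $T\to\infty$ and let $r=r_T$ satisfy $r\log T\to\tau\in(0,\infty)$. If
$\tau<\pi^2/2$, then
\[
V_T(r)\longrightarrow\frac1{\cos^2(\tau/\pi)} .
\]
If $\tau>\pi^2/2$, then $\log V_T(r)=T^{\,1-\pi^2/(2\tau)+o(1)}$.
\end{proposition}

On both sides of the threshold, the inflation factor of naive regression tends to one.

\subsection{The bias of naive regression}

\citet[Section~2.2]{bates2022} compute the bias of naive regression in a Gaussian model
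with two time points. The results above give its worst-case size for any $T$. Let
$\beta^{\rm(naive)}$ and $\beta^{\rm(RWR)}$ be the treatment coefficients in the
population least-squares regressions of $Y$ on $(\Ab,\Xb)$ and on $(\Ab,\Xt)$. For
Gaussian data without unmeasured confounding, $\beta^{\rm(RWR)}$ is the causal effect.
We measure coefficients by $\|\beta\|_A^2=\beta^\top\cov(\Ab)\beta$.

\begin{proposition}[Worst-case bias]
\label{prop:bias}
Over jointly Gaussian laws with $\rho(\Xb)\le r$ and $\var(Y)\le1$, the supremum of
$\|\beta^{\rm(naive)}-\beta^{\rm(RWR)}\|_A$ is within $\sqrt\nu$ of $\sqrt{V_T(r)}$.
\end{proposition}

\section{Can another estimator do better?}
\label{sec:estimation}

\subsection{Outcome models}

We now observe $n$ independent subjects. Let $\mathcal M_T(r)$ be the class of laws with
no unmeasured confounding, a Gaussian design satisfying $\rho(\Xb)\le r$, and an outcome
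that depends on $(\Xb,\Ab)$ through
\[
\eta=\alpha+\beta^\top\Ab+\lambda^\top\Xt,\qquad
|\alpha|\le1,\quad\|\beta\|_A\le1,\quad\var(\lambda^\top\Xt)\le1 .
\]
We fix one of four conditional laws for $Y$: normal with mean $\eta$ and variance one,
Poisson with mean $e^\eta$, Bernoulli with mean $\Phi(\eta)$, or a survival time with
hazard $h_0(y)e^\eta$. In the last case, follow-up ends at a fixed time at which the
baseline cumulative hazard is finite and at least one. By
\citet[Section~3]{bates2022}, $\beta$ is the causal parameter in each case. The probit
model requires a rescaling, and the Cox parameter is that of a random-effects model.

\subsection{A lower bound for all methods}

The ambiguity seen in \eqref{eq:telescope} persists at every level of correlation and in
every outcome model.

\begin{proposition}[A phantom can imitate a treatment effect]
\label{prop:lower}
Fix any of the four outcome models, and let $T\ge1$, $0<r<1$ and $0<b\le1$. There are
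laws $P_0,P_1\in\mathcal M_T(r)$ with the same design such that treatment affects no
subject's outcome under $P_0$, while $\lambda=0$ and $\|\beta\|_A=b$ under $P_1$, and
for which the following holds. If
\[
n\le\frac{r^2R(r)^T}{24\,b^2},
\]
then the two error probabilities of any test of $P_0$ against $P_1$ sum to at least
$1/2$. Moreover, any estimator has $\|\widehat\beta-\beta\|_A\ge b/2$ with probability
at least $1/4$ under one of the two laws.
\end{proposition}

Because the design is the same, the bound applies even when the covariate models and
the treatment densities are known. In particular, it applies to weighting and doubly
robust methods.

\subsection{Regression with residuals attains the rate}

Let $\widehat\beta$ now be the estimator of \citet[Algorithm~1]{bates2022}. Each
covariate is regressed on an intercept and the whole past by least squares. The outcome
model is then fit with the sample residuals by maximum likelihood, or by partial
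likelihood in the Cox model.

\begin{proposition}[Upper bound with estimated residuals]
\label{prop:upper}
There is an absolute constant $C$ such that the following hold for every law in
$\mathcal M_T(r)$.
\begin{enumerate}
\item[(a)] In each of the four outcome models, $\sqrt n(\widehat\beta-\beta)$ converges
in distribution to $\mathcal N(0,\Omega)$ as $n\to\infty$, where
$\Omega\preceq Cr^{-4}R(r)^T\cov(\Ab)^{-1}$.
\item[(b)] In the linear model, let $d$ be the number of scalar variables observed per
subject, and let $0<b\le1$. If $n\ge Cd^2r^{-4}R(r)^T/b^2$, then
$\|\widehat\beta-\beta\|_A\le b$ with probability at least $0.9$.
\end{enumerate}
\end{proposition}

Thus, in the linear model with fixed $r$ and $b$ and scalar covariates, the minimax
sample size is $R(r)^T$ up to a factor of order $T^2$.

\section{Discussion}

Over Gaussian designs with a given bound on collinearity, the exponential rate at which
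regression with residuals loses precision cannot be improved by any method. That rate is
very slow for weak correlation, but it is substantial at levels that the usual
regression diagnostics would accept. The practical lesson is to run those diagnostics
after residualizing. The factor $\vif(\Xt)$ does not involve the outcome, so this can be
done before any outcome model is fit.

These are worst-case results, and a given design may behave much better. In the
motivating example, the difficulty comes from treatment holding in check a covariate
that would otherwise grow. Our lower bounds use Gaussian doses, as in the first example
of \citet{bates2022}. Their conditional densities are positive everywhere but are not
uniformly bounded below. The upper bound in Proposition~\ref{prop:main} also covers
binary treatments, but we do not claim that it is sharp for them. Finally, the guarantee
for nonlinear outcome models is asymptotic in $n$, and we have not treated residuals
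from nonlinear covariate models.

\begin{thebibliography}{99}

\bibitem[Almirall et al.(2010)]{almirall2010}
Almirall, D., Ten Have, T., and Murphy, S.~A. (2010).
Structural nested mean models for assessing time-varying effect moderation.
{\em Biometrics}, 66:131--139.

\bibitem[Andersen and Gill(1982)]{andersen1982}
Andersen, P.~K. and Gill, R.~D. (1982).
Cox's regression model for counting processes: a large sample study.
{\em Annals of Statistics}, 10:1100--1120.

\bibitem[Angelos et al.(1992)]{angelos1992}
Angelos, J.~R., Cowen, C.~C., and Narayan, S.~K. (1992).
Triangular truncation and finding the norm of a Hadamard multiplier.
{\em Linear Algebra and its Applications}, 170:117--135.

\bibitem[Bates et al.(2022)]{bates2022}
Bates, S., Kennedy, E., Tibshirani, R., Ventura, V., and Wasserman, L. (2022).
Nonlinear regression with residuals: causal estimation with time-varying treatments and
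covariates. arXiv:2201.13451.

\bibitem[Crouzeix and Palencia(2017)]{crouzeix2017}
Crouzeix, M. and Palencia, C. (2017).
The numerical range is a $(1+\sqrt2)$-spectral set.
{\em SIAM Journal on Matrix Analysis and Applications}, 38:649--655.

\bibitem[Doyle et al.(1992)]{doyle1992}
Doyle, J.~C., Francis, B.~A., and Tannenbaum, A.~R. (1992).
{\em Feedback Control Theory}. Macmillan.

\bibitem[Drma\v{c} et al.(1994)]{drmac1994}
Drma\v{c}, Z., Omladi\v{c}, M., and Veseli\'c, K. (1994).
On the perturbation of the Cholesky factorization.
{\em SIAM Journal on Matrix Analysis and Applications}, 15:1319--1332.

\bibitem[Edelman and Mascarenhas(1995)]{edelman1995}
Edelman, A. and Mascarenhas, W.~F. (1995).
On Parlett's matrix norm inequality for the Cholesky decomposition.
{\em Numerical Linear Algebra with Applications}, 2:243--250.

\bibitem[Guo and Perkovi\'c(2022)]{guo2022}
Guo, F.~R. and Perkovi\'c, E. (2022).
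Efficient least squares for estimating total effects under linearity and causal
sufficiency. {\em Journal of Machine Learning Research}, 23.

\bibitem[Jajoo(2026)]{jajoo2026}
Jajoo, P. (2026).
Exponential hardness of off-policy evaluation under history-dependent logging.
arXiv:2609.19135.

\bibitem[Khargonekar and Tannenbaum(1985)]{khargonekar1985}
Khargonekar, P.~P. and Tannenbaum, A. (1985).
Non-Euclidean metrics and the robust stabilization of systems with parameter
uncertainty. {\em IEEE Transactions on Automatic Control}, 30:1005--1013.

\bibitem[Lehto and Virtanen(1973)]{lehto1973}
Lehto, O. and Virtanen, K.~I. (1973).
{\em Quasiconformal Mappings in the Plane}. Springer, second edition.

\bibitem[Lewis and Syrgkanis(2020)]{lewis2020}
Lewis, G. and Syrgkanis, V. (2020).
Double/debiased machine learning for dynamic treatment effects via g-estimation.
arXiv:2002.07285.

\bibitem[Muirhead(1982)]{muirhead1982}
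Muirhead, R.~J. (1982).
{\em Aspects of Multivariate Statistical Theory}. Wiley.

\bibitem[Nandy et al.(2017)]{nandy2017}
Nandy, P., Maathuis, M.~H., and Richardson, T.~S. (2017).
Estimating the effect of joint interventions from observational data in sparse
high-dimensional settings. {\em Annals of Statistics}, 45:647--674.

\bibitem[Nikolski(2006)]{nikolski2006}
Nikolski, N.~K. (2006).
Condition numbers of large matrices, and analytic capacities.
{\em St.\ Petersburg Mathematical Journal}, 17:641--682.

\bibitem[Robins(1986)]{robins1986}
Robins, J.~M. (1986).
A new approach to causal inference in mortality studies with a sustained exposure
period. {\em Mathematical Modelling}, 7:1393--1512.

\bibitem[Tannenbaum(1980)]{tannenbaum1980}
Tannenbaum, A. (1980).
Feedback stabilization of linear dynamical plants with uncertainty in the gain factor.
{\em International Journal of Control}, 32:1--16.

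\bibitem[Tsiamis and Pappas(2021)]{tsiamis2021}
Tsiamis, A. and Pappas, G.~J. (2021).
Linear systems can be hard to learn.
In {\em IEEE Conference on Decision and Control}.

\bibitem[van der Vaart(1998)]{vaart1998}
van der Vaart, A.~W. (1998).
{\em Asymptotic Statistics}. Cambridge University Press.

\bibitem[Wang et al.(2021)]{wang2021}
Wang, R., Foster, D.~P., and Kakade, S.~M. (2021).
What are the statistical limits of offline RL with linear function approximation?
In {\em International Conference on Learning Representations}.

\bibitem[Whittaker and Watson(1927)]{whittaker1927}
Whittaker, E.~T. and Watson, G.~N. (1927).
{\em A Course of Modern Analysis}. Cambridge University Press, fourth edition.

\end{thebibliography}

\appendix

\section{The conformal map of the ellipse}
\label{app:ellipse}

Let $\mathcal E=\{z\in\mathbb C:|z|+|1-z|<\sqrt\nu\}$. By the triangle inequality,
\begin{equation}
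\label{eq:boundary}
|z|,\ |1-z|\in\left[\frac{\sqrt\nu-1}2,\frac{\sqrt\nu+1}2\right]
\qquad\text{for }z\in\partial\mathcal E .
\end{equation}
Let $\chi:\mathcal E\to\D$ be the conformal bijection with $\chi(1)=0$ and
$k:=\chi(0)>0$, and let $\varphi$ be its inverse. By uniqueness, both maps commute with
complex conjugation. Since the boundaries are analytic curves, both maps extend
analytically to neighborhoods of the closures of their domains. We claim that
\begin{equation}
\label{eq:k}
k^{-2}=R(r).
\end{equation}

The map $u\mapsto(2+u+u^{-1})/4$ takes the annulus $1<|u|<e^\xi$ conformally onto
$\mathcal E\setminus[0,1]$, and $\chi$ takes this set onto $\D\setminus[0,k]$. The last
domain is the Gr\"otzsch ring. It is conformally equivalent to an annulus whose radii
have log-ratio $\pi K'/(2K)$, where $K$ and $K'$ are the complete elliptic integrals of
the first kind with moduli $k$ and $\sqrt{1-k^2}$ \citep[Chapter~II]{lehto1973}. Hence
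$e^{-\pi K'/K}=e^{-2\xi}=q$. Jacobi's formula for the modulus in terms of this nome is
$\sqrt k=\sum_jq^{(j+1/2)^2}/\sum_jq^{j^2}$ \citep[Chapters~21--22]{whittaker1927},
which gives \eqref{eq:k}.

\section{Proofs}
\label{app:proofs}

\begin{proof} (Proposition~\ref{prop:main}, upper bound)\quad
Whiten the design, and put $N=L^{-1}$ and $S=L_{AA}N_{AA}$. The two factors of $S$ are
lower triangular with reciprocal diagonal entries. Hence $S-I$ is strictly lower
triangular, and its $T$th power is zero.

Let $x\in\mathbb C^T$ be a unit vector, and extend it by zeros on the covariate
coordinates. Put $y=L^\top x$ and $z=Nx$. Then $y^*z=1$ and $y_A^*z_A=x^*Sx$, so that
$y_X^*z_X=1-x^*Sx$. Also $\|y\|^2=x^*\Sigma x=1$, and
$\|z\|^2=x^*\Sigma^{-1}x\le\nu$ by \eqref{eq:white}. The last bound shows that
$\|N_{AA}\|\le\sqrt\nu$. By the Cauchy--Schwarz inequality,
\[
|x^*Sx|+|1-x^*Sx|\le\|y_A\|\|z_A\|+\|y_X\|\|z_X\|\le\|y\|\|z\|\le\sqrt\nu .
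\]
So the numerical range $W(S)=\{x^*Sx:\|x\|=1\}$ lies in the closure of $\mathcal E$.

Consider
\[
g(z)=\frac{1-\{\chi(z)/k\}^T}{z}.
\]
Since $\chi(0)=k$, this function is analytic on a neighborhood of the closure of
$\mathcal E$. Since $\chi(1)=0$, the function $zg(z)-1$ vanishes to order $T$ at $z=1$.
It follows that $g(S)=S^{-1}$. The maximum principle and \eqref{eq:boundary} give
$|g|\le4k^{-T}/(\sqrt\nu-1)$ on the closure of $\mathcal E$.

The theorem of \citet{crouzeix2017} states that
$\|g(M)\|\le(1+\sqrt2)\max_{W(M)}|g|$ for every square matrix $M$ and every function $g$
analytic on a neighborhood of $W(M)$. As $L_{AA}^{-1}=N_{AA}S^{-1}$, we obtain
\[
\|L_{AA}^{-1}\|\le\frac{4(1+\sqrt2)\sqrt\nu}{\sqrt\nu-1}\,k^{-T}
=\frac{4(1+\sqrt2)}{1-\sqrt{1-r^2}}\,k^{-T}\le\frac{20}{r^2}\,k^{-T}.
\]
Square this and use \eqref{eq:white} and \eqref{eq:k}.
\end{proof}

\begin{proof} (Proposition~\ref{prop:main}, lower bound)\quad
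Let $B(w)=(k-w)/(1-kw)$, which has modulus one on the unit circle. In the closed disc,
the only zero of $\varphi$ is a simple one at $k$, and the only zero of $1-\varphi$ is a
simple one at $0$. So $\varphi/B$ and $(1-\varphi)/w$ are analytic and have no zeros on a
slightly larger disc. Their values at $0$ are $1/k$ and $-\varphi'(0)$. Both are
positive, because $\varphi$ is real and monotone on $(-1,1)$ and
$\varphi(0)>\varphi(k)$. Define
\[
f=\sqrt{\frac{\varphi}{B}},\qquad g=\sqrt{\frac{1-\varphi}{w}},\qquad
G(w)=\begin{pmatrix}f(w)&w\,g(w)\\-g(w)&B(w)f(w)\end{pmatrix},
\]
taking the square roots that are positive at $0$.

We check that $G$ is admissible. Its coefficients are real, and $G(0)$ is lower
triangular with positive diagonal. Its determinant is
$Bf^2+wg^2=\varphi+(1-\varphi)=1$. On the unit circle, its squared Frobenius norm is
\[
2|\varphi|+2|1-\varphi|=2\sqrt\nu=e^\xi+e^{-\xi}.
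\]
Its squared singular values there are thus $e^\xi$ and $e^{-\xi}$. The maximum
principle, applied to $G$ and $G^{-1}$, gives \eqref{eq:admissible}.

Take the design \eqref{eq:ma} and $v=(k,k^2,\dots,k^T)^\top$. The entry $\ell=Bf$
vanishes at $k$, and $|\ell|^2=|\varphi|$ on the unit circle. So \eqref{eq:tail} and
\eqref{eq:boundary} give
\[
\|L_{AA}^\top v\|^2\le\frac{\sqrt\nu+1}{2}\cdot\frac{\|v\|^2}{k^{-2T}-1}.
\]
The matrix $L_{AX}=-\mathcal T(g)$ has inverse $-\mathcal T(1/g)$, and
$|g|^2=|1-\varphi|$ on the unit circle. Using \eqref{eq:boundary} again,
$\|L_{AX}^\top v\|^2\ge\frac12(\sqrt\nu-1)\|v\|^2$. By \eqref{eq:chol} and \eqref{eq:k},
\[
\vif(\Xt)\ge1+\frac{\sqrt\nu-1}{\sqrt\nu+1}\big\{R(r)^T-1\big\}\ge\frac{r^2}4R(r)^T,
\]
because the fraction equals $r^2/(1+\sqrt{1-r^2})^2$, which lies between $r^2/4$ and
$1$. Whitening this Gaussian design makes each of the two series i.i.d.\ standard normal,
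and changes neither $\rho(\Xb)$ nor $\vif(\Xt)$.
\end{proof}

\begin{proof} (Proposition~\ref{prop:weak})\quad
By Proposition~\ref{prop:main}, $\log V_T(r)=T\log R(r)+O(\log\log T)$. Together with
\eqref{eq:Rlimits}, this settles the case $\tau>\pi^2/2$. Suppose that $\tau<\pi^2/2$.

For the lower bound, apply Lemma~\ref{lem:ma} to the rotation \eqref{eq:rotation} with
$w=1-(\log T)/T$. Then $w^{-2T}\to\infty$ and $h(w)\to\tau/\pi$, so
$\|L_{AA}^\top v\|/\|v\|\to\cos(\tau/\pi)$. Also $\var(v^\top\Ab)/\|v\|^2\to1$, and
\eqref{eq:chol} gives the claim.

For the upper bound, take any whitened design with $\rho(\Xb)\le r$, and put $N=L^{-1}$.
The eigenvalues of $\Sigma$ lie in $[1-r,1+r]$, so the singular value decomposition of
$L$ gives $\|L-N^\top\|\le r':=r/\sqrt{1-r}$. Number the blocks
$X_1,A_1,\dots,X_T,A_T$ from $1$ to $2T$, and let $D_w$ be the diagonal matrix equal to
$w^j$ on block $j$. Then
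\[
L(w)=D_wLD_w^{-1}=\sum_{j\ge0}w^jL^{(j)},\qquad
N(w)=D_wND_w^{-1}=\sum_{j\ge0}w^jN^{(j)}
\]
are matrix polynomials, inverse to each other. Since $D_w$ is unitary when $|w|=1$, the
function $H(\theta)=L(e^{i\theta})-N(e^{i\theta})^*$ has norm at most $r'$. For $j\ge1$,
its Fourier coefficients are $H_j=L^{(j)}$ and $H_{-j}=-N^{(j)\top}$. For $0\le w<1$, the
matrix $L(w)-N(w)^\top$ is a Poisson average of $H$, so it too has norm at most $r'$.

Fix a real unit vector $v$ supported on the treatment coordinates, and set
\[
y(w)=\tfrac12\{L(w)+N(w)^\top\}v,\qquad0\le w<1 .
\]
The vectors $L(w)v$ and $N(w)^\top v$ have inner product one, so $\|y(w)\|\ge1$. The
diagonal entries of $L_{AA}$ lie in $[\sqrt{1-r^2},1]$, so $y(0)=v+o(1)$. Here and below,
$o(1)$ is uniform in $v$ and the design. Differentiating,
\[
y'(w)=\frac12\sum_{j\ge1}jw^{j-1}(H_j-H_{-j})v
=\frac{-i}{2\pi}\int_{-\pi}^{\pi}K_w(\theta)H(\theta)v\,d\theta,
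\]
where
\[
K_w(\theta)=\sum_{j\ge1}jw^{j-1}\sin j\theta
=\frac{(1-w^2)\sin\theta}{(1-2w\cos\theta+w^2)^2}.
\]
This kernel is odd and is nonnegative on $[0,\pi]$. Integrating the series gives
$\int_0^\pi K_w=2/(1-w^2)$. Hence $\|y'(w)\|\le2r'/\{\pi(1-w^2)\}$.

Now take $w=1-1/(T\log T)$. The path from $y(0)$ to $y(w)$ has length at most
$(2r'/\pi)\artanh w=\tau/\pi+o(1)$. It avoids the open unit ball, so the angle between its
endpoints is at most its length. Since $\tau/\pi<\pi/2$, it follows that
\[
v^\top L(w)v\ge v^\top y(w)-r'/2\ge\cos(\tau/\pi)-o(1).
\]
Thus the smallest singular value of $L(w)_{AA}$ is at least $\cos(\tau/\pi)-o(1)$. This
matrix is conjugate to $L_{AA}$ by a diagonal matrix whose condition number is at most
$w^{-2T}=1+o(1)$. The same bound therefore holds for $L_{AA}$, and \eqref{eq:white}
completes the proof.
\end{proof}

\begin{proof} (Proposition~\ref{prop:bias})\quad
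If $\beta^\top\Ab+\lambda^\top Z$ is the least-squares fit of $Y$, then
$\var(Y)\ge\var(\beta^\top\Ab+\lambda^\top Z)\ge\|\beta\|_A^2/\vif(Z)$. Equality holds
when $Y$ is proportional to the residual of $v^\top\Ab$ on $Z$, for the vector $v$ that
attains $\vif(Z)$. So for each design, the largest value of $\|\beta^{\rm(RWR)}\|_A$ is
$\vif(\Xt)^{1/2}$, while $\|\beta^{\rm(naive)}\|_A\le\sqrt\nu$ always. Apply the triangle
inequality, and note that every covariance matrix is that of a Gaussian design.
\end{proof}

\begin{proof} (Proposition~\ref{prop:lower})\quad
Use the Gaussian design of Proposition~\ref{prop:main}. Each variable is a linear
function of the observed past plus a multiple of its own innovation, and we take these
relations as structural equations. Choose $v$ attaining the maximum in \eqref{eq:chol},
scaled so that $\|v\|_A=b$, and put
\[
\eta_0=v^\top L_{AX}e_X,\qquad\eta_1=v^\top\Ab .
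\]
Under $P_j$, generate $Y$ from $\eta_j$ and independent noise, with the same baseline
hazard in the Cox case. The treatment innovations are independent of each other and of
all other noise variables, so there is no unmeasured confounding. Since $\eta_0$ is
linear in $\Xt$ and has variance at most $b^2$, both laws belong to $\mathcal M_T(r)$.
Under $P_0$, the outcome depends only on the phantom $e_X$ and its own noise. So
treatment has no effect, and $\beta=0$. Under $P_1$, $\beta=v$ and $\lambda=0$.

The difference $U=\eta_1-\eta_0=v^\top L_{AA}e_A$ is normal and independent of $\eta_0$.
Its variance is $s^2=b^2/\vif(\Xt)\le1$. In each outcome model, the Fisher information
for $\eta$ is at most $\max(1,e^\eta)$. Indeed, it is $e^\eta$ for the Poisson model and
$1$ for the normal model and the uncensored survival model, and thresholding or
censoring cannot increase it. The derivative in $\eta$ of the square root of the outcome
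density has $L^2$ norm equal to half the square root of the information. Integrating
from $\eta_0$ to $\eta_1$,
\[
\int\big(\sqrt{dP_0}-\sqrt{dP_1}\big)^2
\le\tfrac14\E\big[U^2(1+e^{\eta_0}+e^{\eta_1})\big]
\le\tfrac14\big\{s^2+s^2\sqrt e+(s^2+s^4)\sqrt e\big\}\le\tfrac32s^2 .
\]
This squared Hellinger distance is subadditive over independent subjects, and it bounds
the squared total variation distance. The total variation distance between the two laws
of the sample is therefore at most $[6nb^2/\{r^2R(r)^T\}]^{1/2}\le1/2$. This proves the
claim for tests. For estimators, apply it to the test that rejects when
$\|\widehat\beta\|_A\ge b/2$.
\end{proof}

\begin{proof} (Proposition~\ref{prop:upper})\quad
(a) Let $Z=(\Ab,\Xt)$ and $\Gamma=L_{AA}L_{AA}^\top$. The treatment block of
$\cov(Z)^{-1}$ is $\Gamma^{-1}$, and $\Gamma^{-1}\preceq\vif(\Xt)\cov(\Ab)^{-1}$. By
Proposition~\ref{prop:main}, it is enough to show that $\Omega\preceq C\Gamma^{-1}$.

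First consider the fit $(\check\beta,\check\lambda)$ that uses the true residuals.
Gaussian regressors have all exponential moments, so the standard theory for maximum
likelihood \citep[Chapter~5]{vaart1998} and partial likelihood
\citep[Section~4]{andersen1982} applies. It says that this fit is asymptotically linear,
that its influence function has mean zero given $Z$, and that its asymptotic covariance
is the inverse of the information matrix $\mathcal I$. In the first three models,
\[
u^\top\mathcal Iu=\min_c\E\big[\omega(\eta)(u^\top Z-c)^2\big],
\]
where $\omega$ is the positive, continuous Fisher information for $\eta$. In the Cox
model, $u^\top\mathcal Iu$ is at least the integral over $H\in[0,1]$ of the same
expression with $\omega(\eta)=\exp(\eta-He^\eta)$. In all cases, $\omega$ is bounded below
by a positive absolute constant on the event $\{|\eta|\le11\}$. Since $\E\eta^2\le9$, the
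complement has probability at most $1/12$. Any normal variable $Q$ satisfies
$\E Q^4\le3(\E Q^2)^2$, so by Cauchy--Schwarz the complement carries at most half of
$\E Q^2$. Hence $\mathcal I\succeq c_0\cov(Z)$ for an absolute constant $c_0>0$, and the
asymptotic covariance of $\check\beta$ is at most $c_0^{-1}\Gamma^{-1}$.

Next, let $Z_t=(1,A_1,\dots,A_{t-1},\Xt_1,\dots,\Xt_{t-1})$, which spans the same space
as the regressors used for $X_t$. The sample residual of $X_t$ is
$\Xt_t-\widehat B_tZ_t$, where $\widehat B_t=O_P(n^{-1/2})$ is the sample regression
coefficient of $\Xt_t$ on $Z_t$. Using sample residuals is thus an invertible affine
change of regressors, and the two fitted linear predictors agree up to a constant.
Comparing the coefficients of $\Xt$ gives $\widehat\lambda=\lambda+o_P(1)$. Comparing
those of $\Ab$ then gives
\[
\widehat\beta-\beta=(\check\beta-\beta)+\sum_{t=1}^T(\widehat B_t^\top\lambda_t)_A
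+o_P(n^{-1/2}),
\]
where each summand is padded with zeros to length $T$. Since $\Xt_t$ has mean zero and is
independent of the past, the influence functions of the terms on the right are
uncorrelated. The $t$th summand has asymptotic covariance $\var(\lambda_t^\top\Xt_t)$
times the padded inverse of the leading $(t-1)\times(t-1)$ block of $\Gamma$. That padded
inverse is at most $\Gamma^{-1}$, by the formula
$x^\top\Gamma^{-1}x=\max_u(2u^\top x-u^\top\Gamma u)$. Finally,
$\sum_t\var(\lambda_t^\top\Xt_t)=\var(\lambda^\top\Xt)\le1$. So
$\Omega\preceq(c_0^{-1}+1)\Gamma^{-1}$.

(b) The estimator is equivariant under whitening, so assume that $\cov(\Ab)=I$, and write
$V=\vif(\Xt)$. Append $Y$ as the last variable, and let $L$ now be the $d\times d$
Cholesky factor. By the Bartlett decomposition \citep[Section~3.2]{muirhead1982}, the
sample covariance has Cholesky factor $\widehat L=L(I+\Delta)$. Here $\Delta$ is lower
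triangular, its entries below the diagonal are $\mathcal N(0,1/(n-1))$, and
$(n-1)(1+\Delta_{jj})^2\sim\chi^2_{n-j}$. Using $(\sqrt x-1)^2\le(x-1)^2$ on the diagonal,
we get $\E\|\Delta\|^2\le\sum_{j,l}\E\Delta_{jl}^2\le C_1d^2/n$ for $n\ge2d$, where $C_1$
is an absolute constant.

Comparing coefficients of the treatment innovations gives $L_{YA}=\beta^\top L_{AA}$,
and likewise $\widehat L_{YA}=\widehat\beta^\top\widehat L_{AA}$ in the sample. The row
vector $y=L_{Y\cdot}-\beta^\top L_{A\cdot}$ therefore has $y_A=0$, and
$\|y\|^2=\var(Y-\beta^\top\Ab)\le2$. Since $\|L_{A\cdot}\|=1$, we have
\[
(\widehat\beta-\beta)^\top\widehat L_{AA}=(y\Delta)_A,
\qquad\|\widehat L_{AA}-L_{AA}\|\le\|\Delta\| .
\]
If $\|\Delta\|\le b/(3\sqrt V)$, then the smallest singular value of $\widehat L_{AA}$ is
at least $2/(3\sqrt V)$, and so $\|\widehat\beta-\beta\|\le b$. By Markov's inequality,
this event has probability at least $0.9$ once $n\ge\max(2d,\,90C_1d^2V/b^2)$.
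Proposition~\ref{prop:main} bounds $V$ and completes the proof.
\end{proof}

\end{document}
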